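# Worst-Case Analysis of Average Peak Age of Information with Independent Redundant Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant sensor never increases the instantaneous Age of Information (AoI) at a monitor, yet it can increase the average peak AoI (PAoI). We determine how large this increase can be in a stationary system. A primary zero-wait sensor has i.i.d. positive service times with finite mean. It is joined by a stream of updates that is independent of it, has at most $n$ updates in flight, and is otherwise arbitrary. For every primary service law and every $n$, we find the supremum of the average PAoI and show that $n$ deterministic sensors approach it. For $n=1$, the average PAoI grows by a factor of at most $(2+\sqrt5)/4\approx1.059$. For $n\ge2$, the factor is $(n+1)/2$. Both constants are sharp over all primary laws. For a fixed primary law, the worst case is within a factor of four of the expected maximum of $n$ service times. Finally, mutually independent zero-wait sensors with i.i.d. finite-mean service times cause no increase if each is at least half as fast as the primary sensor, or if all have decreasing failure rates.

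**Index Terms:** Age of information, peak age, dual-queue, parallel transmission, Braess paradox.

## I. Introduction

Remote monitoring and control depend on recent measurements. The Age of Information (AoI) quantifies this requirement [1]. If the newest update available at time $t$ was generated at time $u(t)$, the AoI is $\Delta(t)=t-u(t)$. Two summaries of this process are in common use. The average AoI is its time average. The average peak AoI (PAoI) is the average of its values just before its downward jumps [2].

One way to obtain fresher information is to let several sensors report the same process in parallel. If the added sensors do not interfere with the original one, $\Delta(t)$ can only decrease, and so can the average AoI. The average PAoI has no such guarantee, because the added updates also change the instants at which the AoI is sampled. This paper measures the resulting effect.

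### A. Related Works

Parallel servers and the out-of-order deliveries they cause were studied by Kam *et al.* [3] and Yates [4]. The closest work to ours is that of Chen *et al.* [5], who considered two zero-wait sensors observing one process. They derived the average AoI and PAoI when both service times are exponential (the M-M system) and when one is exponential and the other deterministic (the M-D system). They also observed numerically that a slow deterministic sensor slightly raises the average PAoI of an exponential one, and attributed this to its long service times.

That model has since been extended in several directions. Akar and Ulukus [6] obtained the AoI and PAoI distributions for two exponential servers. The average AoI of any number of exponential zero-wait sensors was derived in [7], and a discrete-time version of the M-D system was solved in [8]. Statistical AoI bounds for parallel channels appear in [9], and unreliable parallel servers are treated in [10].

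Extremal questions about service laws were raised by Talak, Karaman, and Modiano [11], who showed that deterministic service gives the worst AoI in certain queues with exogenous arrivals. Rizk and Le Boudec [12] applied Palm calculus to AoI with out-of-order deliveries, and we use the same framework. To our knowledge, no earlier work determines how much redundancy can increase the average PAoI, or gives distribution-free conditions that exclude an increase.

### B. Motivation

The observation in [5] resembles Braess's paradox [13]: a resource is added and a performance measure deteriorates. In the M-D system the loss is at most about $1.5\%$, which may suggest that it can be ignored. However, one pair of service laws says little about other laws or about larger deployments. We therefore ask how large the loss can be, which redundant sensors cause the largest loss, and which are always safe.

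### C. Main Contributions

Throughout, the primary sensor is zero-wait with i.i.d. service times of finite mean $m$, so that its average PAoI alone is $2m$. The redundant stream is stationary and independent of it.

1. For every primary law, we reduce the maximization of the average PAoI over all redundant streams with at most $n$ updates in flight to a maximization over one number, the service time of $n$ deterministic sensors. In particular, the M-D family of [5] contains the worst case for an exponential primary sensor and $n=1$.
2. We show that the supremum over all primary laws is $(1+\sqrt5/2)m$ for $n=1$ and $(n+1)m$ for $n\ge2$. Thus a second sensor can cost about $5.9\%$, whereas a second and a third together can cost almost $50\%$.
3. For a fixed primary law, we show that the worst case has the order of the expected maximum of $n$ service times. For exponential service it is $m(\ln n-\ln\ln n-1+o(1))$.
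4. For mutually independent zero-wait redundant sensors with i.i.d. finite-mean service times, we give two conditions that rule out a loss for every primary law and every $n$. The first is that each mean is at most $2m$, and this threshold is sharp. The second is that each law has a decreasing failure rate.

Section II gives the model and states the results. Section III treats arbitrary redundant streams, and Section IV treats independent zero-wait sensors. Section V evaluates the formulas, and Section VI concludes.

## II. System Model and Main Results

### A. Multi-Queue Model

We identify an update generated at time $g$ and delivered at time $d>g$ with the interval $[g,d]$. Its length is its service time.

The primary sensor, sensor A, generates a new update whenever it delivers one. Its service times are i.i.d. copies of $X>0$, with law $F$, tail $\bar F=1-F$, and mean $m<\infty$. Its delivery epochs form a stationary renewal process on $\mathbb R$.

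The **redundant stream** B is a random collection of updates with the following properties.

- Its law is invariant under time shifts, and its delivery rate is finite.
- It is independent of sensor A.
- No two of its updates have the same generation time or the same delivery time.

We say that B has **width at most $n$** if, almost surely, at most $n$ of its intervals contain time $0$. For example, B may come from $n$ sensors that each serve one update at a time. These sensors may idle, lose updates, have correlated service times, and coordinate with each other. Lost updates are simply omitted from B. A **periodic stream** with period $T$ consists of $n$ zero-wait sensors with deterministic service time $T$ and distinct phases.

By stationarity and independence, the intervals of A and B almost surely share no endpoint. An update is **fresh** if its delivery reduces the AoI, and **obsolete** otherwise. Equivalently, an update is fresh exactly when its interval contains no other update. Each fresh delivery produces one peak. As in the M-D analysis of [5], the average PAoI is

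$$
\Delta^{\rm peak}=\frac{\mathbb E[\text{sum of the peaks in }(0,1]]}{\mathbb E[\text{number of peaks in }(0,1]]}.
$$

In an ergodic system this is also the long-run sample average of the peaks. Without B it equals $2m$. Our main object is

$$
W_n(F)=\sup\{\Delta^{\rm peak}:\ \text{B has width at most }n\}.
$$

### B. Summary of the Main Results

For $s\ge0$, $x\ge0$, and $T>0$, define

$$
\Phi_0(s)=\mathbb E[(X-s)^+],\qquad \Phi_1(s)=\int_0^s\bar F(u)\bar F(s-u)\,du,\qquad \Phi=\Phi_0+\Phi_1,
$$

and let $K_T(x)=\min\{1,(x-T)^+/T\}$.

**Proposition 1.** *For every $F$ and every $n\ge1$, we have $W_n(F)=\sup_{T>0}P_n(T)$, where*

$$
P_n(T)=\frac{2m-\mathbb E[XK_T(X)]+n\Phi(T)}{1-\mathbb E[K_T(X)]+n\Phi(T)/T}.\tag{1}
$$

*Here $P_1(T)$ is the average PAoI when B is one deterministic sensor with service time $T$. For $n\ge2$, $P_n(T)$ is the limit of the average PAoI under a periodic stream as its phase differences tend to zero.*

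*Proof:* See Section III-B. ∎

**Proposition 2.** *For every $F$ with mean $m$, we have $W_n(F)\le\kappa_n m$, where*

$$
\kappa_1=1+\frac{\sqrt5}{2},\qquad \kappa_n=n+1\quad(n\ge2).\tag{2}
$$

*For each $n$, the bound is approached by two-point laws $F$ and $n$ mutually independent deterministic sensors.*

*Proof:* See Section III-C. ∎

*Remark 1.* In a dual system of independent zero-wait sensors with i.i.d. service times, either sensor can be taken as the primary one. Hence, whatever the two service laws,

$$
\Delta^{\rm peak}\le\frac{2+\sqrt5}{2\max\{\mu_A,\mu_B\}},
$$

where $\mu_A$ and $\mu_B$ are the service rates. The constant cannot be reduced.

**Proposition 3.** *Let $M_n=\mathbb E[\max\{X_1,\dots,X_n\}]$, where the $X_i$ are i.i.d. with law $F$. Then*

$$
\tfrac14M_n\le W_n(F)\le 2m+2M_n\le4M_n,\qquad \lim_{n\to\infty}W_n(F)=2\operatorname{ess\,sup}X.\tag{3}
$$

*If $F$ is exponential, then $W_n(F)=m(\ln n-\ln\ln n-1+o(1))$ as $n\to\infty$.*

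*Proof:* See Section III-D. ∎

*Remark 2.* By (3), only a deterministic primary sensor is immune to every redundant stream. If $X$ is unbounded, enough redundancy can make the average PAoI arbitrarily large, although $\Delta(t)$ does not increase at any time.

The last two results concern an **independent bank**. In this case B consists of $n$ mutually independent stationary zero-wait sensors. Sensor $j$ has i.i.d. service times distributed as $S_j>0$, with law $F_j$ and finite mean $m_j$.

**Proposition 4.** *For every $F$ and every independent bank,*

$$
\Delta^{\rm peak}\le\max\{2m,m_1,\dots,m_n\}.\tag{4}
$$

*Conversely, for every $T>2m$ there is a law $F$ with mean $m$ for which $n$ deterministic sensors with service time $T$ give $\Delta^{\rm peak}>2m$ for all $n\ge1$, and $\Delta^{\rm peak}\to T$ as $n\to\infty$.*

*Proof:* See Section IV-A. ∎

A law has a decreasing failure rate (DFR) if its tail is log-convex on $[0,\infty)$. Examples are the exponential, hyperexponential, and Lomax laws, and the gamma and Weibull laws with shape at most one.

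**Proposition 5.** *If every $F_j$ in an independent bank is DFR, then $\Delta^{\rm peak}<2m$ for every $F$, regardless of the finite means $m_j$.*

*Proof:* See Section IV-B. ∎

## III. PAoI with an Arbitrary Redundant Stream

A state description of the system is not available for an arbitrary stream. We instead count fresh updates according to their lengths.

### A. Fresh Update Analysis

Let $X'$ be an independent copy of $X$. The first lemma collects the properties of sensor A that we need.

**Lemma 1.** *For $s>0$, the following statements hold.*

*(a) A fixed interval of length $s$ contains no update of A with probability $\Phi(s)/m$.*

*(b) $\Phi(s)=\mathbb E[(X+X'-s)^+]-\mathbb E[(X-s)^+]$. The function $\Phi$ is continuous and nonincreasing, and it tends to zero at infinity.*

*(c) $\Phi_1(s)\le(m-\Phi_0(s))^2/s$.*

*(d) If $s<c$, then $\mathbb E[(c-X)^+(X-s)^+]\le(c-s)(\Phi(s)-\Phi(c))$.*

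*Proof:* The proof is in the Appendix. ∎

Let $R$ be the rate of fresh updates, and let $U$ be the expected total length of the fresh updates delivered per unit time. Every update of A contains a fresh update, possibly itself, so $R\ge1/m$.

Each peak is the service time of the preceding fresh update plus the time between the two fresh deliveries. Under the Palm distribution of the fresh deliveries, these quantities form stationary sequences with means $U/R$ and $1/R$, respectively [14, Ch. 1]. Therefore

$$
\Delta^{\rm peak}=\frac{1+U}{R}.\tag{5}
$$

We describe B by two objects. First, let $\omega(x)$ be the probability that a fixed interval of length $x$ contains an update of B. Second, call an update of B *minimal* if it contains no other update of B, and let $\nu(ds)$ be the rate of minimal updates with length in $ds$. By stationarity, the expected number of minimal updates with midpoint in $dz$ and length in $ds$ is $dz\,\nu(ds)$.

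The updates of A have rate $1/m$. Given A, an update of length $x$ is fresh with probability $1-\omega(x)$. An update of B is fresh exactly when it is minimal and contains no update of A. Conditioning on B and using Lemma 1(a), we obtain

$$
mR=1-\mathbb E[\omega(X)]+\int\Phi(s)\,\nu(ds),\tag{6}
$$

$$
m(1+U)=2m-\mathbb E[X\omega(X)]+\int s\Phi(s)\,\nu(ds).\tag{7}
$$

As is usual for fractional objectives, we compare the ratio (5) with a constant $c>0$. Equations (5)–(7) give

$$
mR\,(\Delta^{\rm peak}-c)=2m-c+G(c),\tag{8}
$$

where

$$
G(c)=\int(s-c)\Phi(s)\,\nu(ds)-\mathbb E[(X-c)\omega(X)].\tag{9}
$$

The function $\omega$ depends on the whole dependence structure of B. Since $X-c$ takes both signs, we need to bound $\omega$ from both sides.

**Lemma 2.** *If B has width at most $n$, then $\int s\,\nu(ds)\le n$, and for every $x>0$,*

$$
\frac1n\int sK_s(x)\,\nu(ds)\le\omega(x)\le\int(x-s)^+\,\nu(ds).\tag{10}
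$$

*Proof:* The integral $\int s\,\nu(ds)$ is the expected number of minimal updates containing $0$, so it is at most $n$.

Let $J=[-x/2,x/2]$. If $J$ contains an update of B, then it contains a minimal one. The expected number of minimal updates inside $J$ is $\int(x-s)^+\nu(ds)$. This proves the upper bound.

For the lower bound, let $L$ count the minimal updates whose midpoint $z$ and length $s$ satisfy

$$
|z|<\tfrac12\min\{s,(x-s)^+\}=\tfrac12sK_s(x).
$$

Then $\mathbb E[L]=\int sK_s(x)\,\nu(ds)$. Each counted update contains $0$, so $L\le n$. Each also lies inside $J$, so $L=0$ unless $J$ contains an update of B. Hence $\mathbb E[L]\le n\omega(x)$. ∎

**Lemma 3.** *If B has width at most $n$, then for every $c>0$,*

$$
G(c)\le\int(s-c)\,\Phi(\max\{s,c\})\,\nu(ds)-\mathbb E[(X-c)^+\omega(X)].\tag{11}
$$

*Proof:* In (9), write $-(X-c)=(c-X)^+-(X-c)^+$. The upper bound in (10) and Lemma 1(d) give

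$$
\mathbb E[(c-X)^+\omega(X)]\le\int\mathbb E[(c-X)^+(X-s)^+]\,\nu(ds)\le\int_{s<c}(c-s)(\Phi(s)-\Phi(c))\,\nu(ds).
$$

Adding the right-hand side to the integral in (9) replaces $\Phi(s)$ by $\Phi(c)$ on $\{s<c\}$. ∎

### B. Worst Case for a Given Primary Law

The definition of $K_T$ gives $TK_T(x)\le(x-T)^+\le xK_T(x)$. Taking expectations,

$$
T\,\mathbb E[K_T(X)]\le\Phi_0(T)\le\mathbb E[XK_T(X)].\tag{12}
$$

Thus the denominator of (1) is at least one. Its numerator is at most $(n+2)m$, so $P_n$ is bounded. Moreover, $P_n(T)\to2m$ as $T\to\infty$. Define

$$
h_c(T)=n\Big(1-\frac cT\Big)\Phi(T)-\mathbb E[(X-c)K_T(X)].
$$

Clearing the denominator in (1) shows that

$$
P_n(T)\le c\iff h_c(T)\le c-2m.\tag{13}
$$

**Lemma 4.** *Let $c\ge2m$. If $h_c(T)\le c-2m$ for all $T>c$, then $W_n(F)\le c$.*

*Proof:* Let B have width at most $n$. In (11), discard the nonpositive contribution of $s\le c$ to the integral, and apply the lower bound in (10) to the last term. This yields

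$$
G(c)\le\int\Big\{(s-c)^+\Phi(s)-\frac sn\,\mathbb E[(X-c)^+K_s(X)]\Big\}\,\nu(ds).
$$

For $s\le c$, the integrand is nonpositive. For $s>c$, the event $K_s(X)>0$ implies $X>s>c$, so the integrand equals $(s/n)h_c(s)$. Consequently,

$$
G(c)\le(c-2m)\int_{s>c}\frac sn\,\nu(ds)\le c-2m.
$$

By (8), $\Delta^{\rm peak}\le c$. ∎

Take $c=\sup_TP_n(T)$, which is finite and at least $2m$. Then (13) and Lemma 4 give $W_n(F)\le\sup_TP_n(T)$.

For the reverse inequality, consider a periodic stream with period $T$. Its updates are distinct and have equal lengths, so all are minimal and $\nu=(n/T)\delta_T$. Equations (5)–(7) become

$$
\Delta^{\rm peak}=\frac{2m-\mathbb E[X\omega(X)]+n\Phi(T)}{1-\mathbb E[\omega(X)]+n\Phi(T)/T}.\tag{14}
$$

Give the first sensor a uniform phase, and delay the others relative to it by distinct fixed amounts in $(0,\varepsilon)$, where $\varepsilon<T$. For $x<T$ we have $\omega(x)=0$. For $x\ge T$, the interval $[0,x]$ contains an update exactly when some sensor generates one in $[0,x-T]$. For the first sensor this has probability $K_T(x)$. If it happens for any sensor, then the first sensor generates an update in $[-\varepsilon,x-T]$. Hence

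$$
K_T(x)\le\omega(x)\le K_T(x)+\varepsilon/T,
$$

and $\omega=K_T$ when $n=1$. As $\varepsilon\to0$, (14) tends to $P_n(T)$. Proposition 1 follows.

We record one more consequence of (14). Since $0\le\omega\le1$, every periodic stream satisfies

$$
\Delta^{\rm peak}\ge\frac{m+n\Phi(T)}{1+n\Phi(T)/T}.\tag{15}
$$

This includes the stream whose $n$ phases are independent and uniform.

### C. Worst Case over All Primary Laws

*1) Upper bound:* Fix $T$, and put $c=\kappa m$ and $a=1-\Phi_0(T)/m\in[0,1]$. By (12),

$$
P_n(T)\le\frac{2m+(n-1)m(1-a)+n\Phi_1(T)}{1+n\Phi_1(T)/T}.
$$

Lemma 1(c) and the inequality $(T-c)^+/T^2\le1/(4c)$ give

$$
\Big(1-\frac cT\Big)\Phi_1(T)\le\frac{(T-c)^+}{T^2}\,a^2m^2\le\frac{a^2m}{4\kappa}.
$$

It follows that $P_n(T)\le\kappa m$ whenever

$$
2-\kappa+(n-1)(1-a)+\frac{na^2}{4\kappa}\le0.
$$

The left-hand side is convex in $a$, so it suffices to check $a=0$ and $a=1$. These two conditions are

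$$
\kappa\ge n+1\qquad\text{and}\qquad4\kappa(\kappa-2)\ge n.
$$

The smallest $\kappa$ satisfying both is $1+\sqrt5/2$ for $n=1$ and $n+1$ for $n\ge2$. By Proposition 1, $W_n(F)\le\kappa_nm$.

*2) Sharpness for $n=1$:* The ratio $\Delta^{\rm peak}/m$ does not depend on the unit of time, so $m$ need not be fixed. Let $X=1$ with probability $q$ and $X=\varepsilon<1/2$ otherwise. Take $T=1$. Then $K_1(X)=0$, and

$$
m=q+(1-q)\varepsilon,\qquad\Phi(1)=q^2+2q(1-q)\varepsilon.
$$

As $\varepsilon\to0$,

$$
\frac{P_1(1)}m\to\frac{2+q}{1+q^2}.
$$

At $q=\sqrt5-2$, this limit is $\sqrt5/(10-4\sqrt5)=1+\sqrt5/2$.

*3) Sharpness for $n\ge2$:* Let $X=1$ with probability $q$ and $X=q^2$ otherwise. Take $T=\sqrt q$ and independent uniform phases. Then $q(1-\sqrt q)\le\Phi(T)\le m$, and $m/q\to1$ as $q\to0$. By (15),

$$
\frac{\Delta^{\rm peak}}m\ge\frac{1+nq(1-\sqrt q)/m}{1+nm/\sqrt q}\to n+1.
$$

Proposition 2 follows.

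*Remark 3.* The constant $\kappa_1$ depends on the independence of A and B. For any jointly stationary system with $n=1$, (5) gives $\Delta^{\rm peak}\le3m$, because $U\le2$ and $R\ge1/m$. A stream that knows the service times of A in advance can approach this value. Use the law in part 3). Whenever a short service is followed by a long one, let B send an update that starts in the middle of the short service and ends $q^2$ before the end of the long one. All updates are then fresh. As $q\to0$, we have $mR=1+q(1-q)\to1$ and $U=1+q(1-q)(1-q^2/2)/m\to2$.

### D. Growth with the Number of Sensors

*1) Comparison with $M_n$:* Since $\Phi_0$ is continuous and nonincreasing with $\Phi_0(0)=m$, there is a unique $b>0$ such that $n\Phi_0(b)=b$. A threshold argument familiar from prophet inequalities [15] shows that

$$
b\le M_n\le2b.\tag{16}
$$

The upper bound follows from $\max_iX_i\le b+\sum_i(X_i-b)^+$. For the lower bound, note that

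$$
\max_iX_i\ge b\,\mathbf 1\{\max_iX_i>b\}+\sum_i(X_i-b)^+\mathbf 1\{X_j\le b\text{ for all }j\ne i\}.
$$

The right-hand side has mean $b(1-F(b)^n)+bF(b)^{n-1}\ge b$.

Now apply (15) with $T=b$. Since $n\Phi(b)\ge b$, we get $W_n(F)\ge b/2\ge M_n/4$.

In the other direction, Lemma 1(b) gives $\Phi(T)\le\mathbb E[(X+X'-T)^+]\le2\Phi_0(T/2)$. Take $c=2m+2b$. For $T>c$, the expectation in $h_c(T)$ is nonnegative, so

$$
h_c(T)\le n\Phi(T)\le2n\Phi_0(b)=c-2m.
$$

Lemma 4 and (16) give $W_n(F)\le2m+2M_n$, and clearly $m\le M_n$.

*2) The limit:* Let $x^*=\operatorname{ess\,sup}X$, possibly infinite. If $0<T<2x^*$, then $\Phi(T)\ge\Phi_1(T)>0$, so the right-hand side of (15) tends to $T$ as $n\to\infty$. On the other hand, sensor A alone keeps the AoI at most $2x^*$, so no peak exceeds $2x^*$. This proves (3).

*3) Exponential service:* Rescale time so that $m=1$. Then $\Phi(T)=(1+T)e^{-T}$. For a fixed $\delta\neq0$, put

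$$
c=\ln n-\ln\ln n-1+\delta,\qquad\text{so that}\qquad ne^{-c-1}=e^{-\delta}\ln n.
$$

For $T>c$,

$$
h_c(T)\le n(T-c)\Big(1+\frac1T\Big)e^{-T}\le\Big(1+\frac1c\Big)ne^{-c-1}.
$$

If $\delta>0$, this is at most $c-2$ for large $n$, and Lemma 4 gives $W_n(F)\le c$.

If $\delta<0$, take $T=c+1$. For large $n$ we have $1+n(1-c/T)\Phi(T)\ge1+e^{-\delta}\ln n>c$, and (15) gives $W_n(F)>c$. Since $\delta$ is arbitrary, Proposition 3 follows.

## IV. PAoI with Independent Zero-Wait Sensors

Let B be an independent bank. Write $\Delta_j$ for the AoI at time $0$ that sensor $j$ would produce alone. The event $\{\Delta_j>s\}$ says that $[-s,0]$ contains no update of sensor $j$. Define the nonincreasing functions

$$
H_j(s)=\prod_{i\ne j}\Pr\{\Delta_i>s\}.
$$

An update of sensor $j$ with length $s$ is minimal with probability $H_j(s)$. Therefore

$$
\nu(ds)=\sum_{j=1}^n\frac{H_j(s)}{m_j}\,F_j(ds),\qquad\omega(x)=\Pr\Big\{\min_j\Delta_j\le x\Big\}.\tag{17}
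$$

### A. Sensors with Bounded Mean Service Times

Let $c=\max\{2m,m_1,\dots,m_n\}$. Every nonincreasing function $H$ satisfies $(s-c)H(s)\le(s-c)H(c)$. We apply this first to $\Phi(\max\{s,c\})$ in (11), and then to each $H_j$ in (17):

$$
G(c)\le\Phi(c)\sum_j\frac{\mathbb E[(S_j-c)H_j(S_j)]}{m_j}\le\Phi(c)\sum_j\frac{H_j(c)\,(m_j-c)}{m_j}\le0.
$$

Since $c\ge2m$, (8) gives (4).

For the converse, let $T>2m$, and let $X$ take the values $m/2$ and $T$ with mean $m$. Let B be a periodic stream with period $T$ and independent uniform phases. Since $X\le T$, we have $\omega(X)=0$. Also, $\Phi(T)=\mathbb E[(X+X'-T)^+]>0$. Equation (14) reduces to

$$
\Delta^{\rm peak}=\frac{2m+n\Phi(T)}{1+n\Phi(T)/T}.\tag{18}
$$

This lies strictly between $2m$ and $T$, and it tends to $T$ as $n\to\infty$. Proposition 4 follows.

### B. Sensors with Decreasing Failure Rates

Suppose that each tail $\bar F_j$ is log-convex. Since $\bar F_j(0)=1$, the law $F_j$ has a nonincreasing density $f_j$, and

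$$
\bar F_j(u)\bar F_j(v)\le\bar F_j(u+v).\tag{19}
$$

By (17), $\nu$ has the nonincreasing density $\rho(s)=\sum_jf_j(s)H_j(s)/m_j$.

*1) A lower bound on $\omega$:* Lemma 1(a), applied to sensor $j$, and (19) give

$$
\Pr\{\Delta_j>s\}\le\frac{\mathbb E[(S_j-s)^+]+s\bar F_j(s)}{m_j}=\int_s^\infty\frac{uf_j(u)}{m_j}\,du.
$$

Thus $\Delta_j$ is stochastically dominated by a random variable with density $uf_j(u)/m_j$. The $\Delta_j$ are independent, and their laws are continuous by Lemma 1(b). The function $y\mapsto\mathbf 1\{y\le x\}H_j(y)$ is nonincreasing. Splitting according to which $\Delta_j$ is smallest, we obtain

$$
\omega(x)=\sum_j\mathbb E[\mathbf 1\{\Delta_j\le x\}H_j(\Delta_j)]\ge\int_0^xs\rho(s)\,ds.
$$

Since $\mathbb E[X\mathbf 1\{X>s\}]=\Phi_0(s)+s\bar F(s)$, it follows that

$$
\mathbb E[X\omega(X)]\ge\int_0^\infty s\Phi_0(s)\rho(s)\,ds+Q,\qquad Q:=\int_0^\infty s^2\bar F(s)\rho(s)\,ds.\tag{20}
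$$

In particular, $Q\le m$. Also $Q>0$, because $\bar F$ and $\rho$ are positive near zero.

*2) The sign of $G(2m)$:* The upper bound in (10) gives $\mathbb E[\omega(X)]\le\int_0^\infty\Phi_0(s)\rho(s)\,ds$. When this and (20) are substituted into (9), all terms containing $\Phi_0$ cancel, leaving

$$
G(2m)\le\int_0^\infty(s-2m)\Phi_1(s)\rho(s)\,ds-Q.
$$

Next, use $s-2m\le s^2/(8m)$, the definition of $\Phi_1$, and the monotonicity of $\rho$:

$$
\begin{aligned}
\int_0^\infty(s-2m)\Phi_1(s)\rho(s)\,ds
&\le\frac1{8m}\int_0^\infty\!\!\int_0^\infty(u+v)^2\rho(u+v)\bar F(u)\bar F(v)\,du\,dv\\
&\le\frac1{8m}\int_0^\infty\!\!\int_0^\infty\big(2u^2\rho(u)+2v^2\rho(v)\big)\bar F(u)\bar F(v)\,du\,dv=\frac Q2.
\end{aligned}
$$

Hence $G(2m)\le-Q/2<0$, and (8) gives $\Delta^{\rm peak}<2m$. Proposition 5 follows.

*Remark 4.* Suppose that all sensors, including A, are independent and exponential, with rates $\mu_0,\dots,\mu_n$. By Lemma 1(a), the stationary AoI $\Delta=\Delta(0)$ has tail $\prod_i(1+\mu_is)e^{-\mu_is}$. The argument for (17) shows that fresh updates of length $s$ have rate density

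$$
r(s)=\sum_j\mu_j^2e^{-\mu_js}\prod_{i\ne j}(1+\mu_is)e^{-\mu_is}.
$$

Differentiating the tail shows that $\Delta$ has density $sr(s)$. Therefore $U=1$ and $R=\mathbb E[1/\Delta]$, so

$$
\Delta^{\rm peak}=\frac{2}{\mathbb E[1/\Delta]}.
$$

The average PAoI is thus twice the harmonic mean of the AoI, and it decreases whenever another exponential sensor is added. For two sensors this recovers the M-M formula of [5, Prop. 1].

## V. Numerical Results

The values in this section are rounded evaluations of the formulas above. None of the proofs depends on them.

For exponential $X$ with $m=1$, (1) becomes

$$
P_n(T)=\frac{2T+\big(nT(1+T)-2-T\big)e^{-T}+2(1+T)e^{-2T}}{T+\big(n(1+T)-1\big)e^{-T}+e^{-2T}}.\tag{21}
$$

For $n=1$, this agrees with the M-D formula of [5, Prop. 3], which was derived by a different method. Table I shows the result of maximizing (21) numerically. The single-sensor value is $2$.

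**Table I.** Worst-case average PAoI for an exponential primary sensor with $m=1$.

| $n$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Maximizing $T$ | 3.6 | 3.3 | 3.4 | 4.4 | 5.95 |
| $W_n$ | 2.029 | 2.084 | 2.40 | 3.44 | 4.97 |
| Increase | 1.5% | 4.2% | 20% | 72% | 149% |

By Proposition 1, no independent stream of width one can enlarge the small increase seen in [5]. The increase does become substantial as sensors are added.

A bimodal primary law is more sensitive. Let $X=1$ with probability $0.85$ and $X=10$ with probability $0.15$, so that the single-sensor average PAoI is $4.70$. Add $n$ deterministic sensors with $T=10$. Then $\Phi(10)=0.48$ and $\omega(X)=0$, so (18) applies for any distinct phases:

$$
\Delta^{\rm peak}=\frac{4.7+0.48n}{1+0.048n}.
$$

One redundant sensor gives $4.94$. This is an increase of $5.2\%$, close to the universal limit of about $5.9\%$. Ten sensors give $6.42$. If these ten sensors were independent and exponential with the same mean, Proposition 5 would guarantee a value below $4.70$.

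## VI. Conclusion

We determined the worst-case average PAoI when a zero-wait sensor with i.i.d. finite-mean service times is joined by an independent stationary stream with at most $n$ updates in flight. Deterministic redundant sensors approach the worst case for every primary law. Over all primary laws, the sharp loss factor is $(2+\sqrt5)/4$ for $n=1$ and $(n+1)/2$ for $n\ge2$. An independent bank of zero-wait sensors causes no loss if its sensors are all at least half as fast as the primary one, or if they all have decreasing failure rates. Outside these conditions, a comparison based only on average PAoI can favor the single sensor by a large margin, even though the redundant system is at least as fresh at every instant.

## Appendix: Proof of Lemma 1

*(a)* An interval contains no update of A exactly when it contains at most one renewal epoch. By the equilibrium law of the residual service time, it contains no epoch with probability $m^{-1}\int_s^\infty\bar F(u)\,du=\Phi_0(s)/m$.

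An epoch at $u\in(0,s)$ is the only one in $[0,s]$ exactly when the preceding service time exceeds $u$ and the following one exceeds $s-u$. Epochs have rate $1/m$, and the two service times adjacent to a typical epoch are independent with law $F$. Hence the probability of exactly one epoch is $\Phi_1(s)/m$.

*(b)* Write $x\wedge s=\min\{x,s\}$. The set of $u\in(0,s)$ with $u<X$ and $s-u<X'$ has length $(X\wedge s+X'\wedge s-s)^+$. Therefore

$$
\Phi_1(s)=\mathbb E[(X\wedge s+X'\wedge s-s)^+].\tag{22}
$$

Checking whether each of $x$ and $x'$ exceeds $s$ gives the identity

$$
(x\wedge s+x'\wedge s-s)^+=(x+x'-s)^+-(x-s)^+-(x'-s)^+.
$$

Taking expectations and adding $\Phi_0(s)$ proves the formula. Continuity and decay follow from the formula, and monotonicity follows from (a).

*(c)* For $y,y'\in[0,s]$, the inequality $(s-y)(s-y')\ge0$ gives $(y+y'-s)^+\le yy'/s$. By (22) and independence,

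$$
\Phi_1(s)\le\frac{(\mathbb E[X\wedge s])^2}{s}=\frac{(m-\Phi_0(s))^2}{s}.
$$

*(d)* Let $\varphi(y)=\min\{1,(y-s)^+/(c-s)\}$, and put $Z=\varphi(X)$ and $Z'=\varphi(X')$. Since $(y-s)^+-(y-c)^+=(c-s)\varphi(y)$, part (b) gives

$$
\Phi(s)-\Phi(c)=(c-s)\,\mathbb E[\varphi(X+X')-Z].
$$

The function $y\mapsto(y-s)^+$ is superadditive on $[0,\infty)$, so

$$
\varphi(X+X')\ge\min\{1,Z+Z'\}\ge Z+Z'-ZZ'.
$$

It follows that

$$
\Phi(s)-\Phi(c)\ge(c-s)\big(\mathbb E[Z]-(\mathbb E[Z])^2\big)\ge(c-s)\,\mathbb E[Z(1-Z)].
$$

Finally, $(c-X)^+(X-s)^+=(c-s)^2Z(1-Z)$, which proves (d). ∎
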